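# All-or-Nothing Coverage of Dirichlet Process Mixture Credible Intervals in Stochastic Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a simulation is driven by a Dirichlet process mixture (DPM) fitted to data, posterior quantiles of the mean response serve as its error bars. We determine when these credible intervals are also confidence intervals. The priors are the usual ones: Gaussian or Gamma kernels with both parameters mixed, and a Gamma prior on the dispersion parameter. Among finite-horizon performance measures there are only two cases. If the measure is a polynomial in the means of the kernel's sufficient statistics, coverage is asymptotically exact under moment and nondegeneracy conditions alone, even when the input law has no density. For every other measure, including every nonconstant probability, coverage has limit inferior zero on a residual set of smooth, rapidly decreasing input densities. Both behaviors occur for the steady-state mean wait in an $M/G/1$ queue: coverage fails generically at fixed load and is exact in critical heavy traffic.

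**Keywords:** input uncertainty, Dirichlet process mixtures, credible intervals, Bernstein–von Mises theorem, stochastic simulation

## 1 Introduction

The input distribution of a simulation is usually estimated from a finite sample. An interval for the system's mean response must then account for the estimation error, which is called *input uncertainty*. A basic requirement is that a nominal 90% interval contain the true response for about 90% of data sets, at least when the data sets are large.

Methods built on the empirical distribution meet this requirement for regular finite-horizon problems. They include resampling [4] and empirical likelihood [12]. The plain Dirichlet process posterior does so too [15]. All of them produce discrete input models.

The DPM of Escobar and West [8] produces smooth ones. Xie, Li, Wu and Zhang [21] built a simulation framework on it, with Gaussian, Gamma and Beta kernels. They proved that their credible interval (CrI) shrinks to the true response, and in queueing experiments it was shorter than the bootstrap interval. They assessed it by its posterior probability content, which leaves its coverage of the true response undecided.

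Results on consistency and contraction rates [5, 7, 20] do not decide coverage either. The usual route is a semiparametric Bernstein–von Mises theorem. Rivoirard and Rousseau [16] and Castillo and Rousseau [6] gave sufficient conditions, together with particular counterexamples for priors that select a dimension. Other recent work corrects the posterior or the functional [17, 22]. We know of no published result that settles the question for the uncorrected priors of [8, 21].

A second line of work studies a DPM when the truth is a finite mixture. Ascolani [1] showed that the posterior weight beyond the true number of components is then of order about $m^{-1/2}$, where $m$ is the sample size. Ascolani, Lijoi, Rebaudo and Zanella [2] showed, for particular kernels and truths, that a prior on the dispersion parameter makes the number of clusters consistent. Consistent model selection is known to be incompatible with uniform inference [13]. We show that a form of it occurs near every input density, and we identify the performance measures that escape its effects.

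The contributions are as follows.

1. For every finite-horizon measure that is not a polynomial in the means of the sufficient statistics, the CrI has limit inferior coverage zero at a generic smooth input density (Theorem 1). For bounded outputs this is also true at a generic correctly specified mixture.
2. The means of the sufficient statistics satisfy a Bernstein–von Mises theorem with no smoothness or Kullback–Leibler condition (Theorem 2). The exception in Theorem 1 is therefore exactly the right one.
3. We apply both results to the $M/G/1$ queue, including the experiment of [21] and a steady-state measure (Corollary 3).

Section 2 states the model and the theorems, Section 3 treats the queue, and Section 4 concludes. The proofs are in the appendices.

## 2 Coverage of the Bayesian Nonparametric Framework

The data $\mathbf X_m=(X_1,\dots,X_m)$ are i.i.d. from $F^c$, and $\mathbb P_m$ is their empirical distribution. We write $Fg=\int g\,dF$. Gamma laws are indexed by shape and rate. The letters $c,C$ denote positive constants that do not depend on $m$.

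### 2.1 Input Modeling by Dirichlet Process Mixtures

The kernel has parameter $\psi=(V,u)$, density $h_\psi$ and law $H_\psi$. We use the two specifications below, which are those of [21].

| | Gamma kernel | Gaussian kernel |
|---|---|---|
| Sample space $\mathfrak X$ | $(0,\infty)$ | $\mathbb R$ |
| Meaning of $(V,u)$ | shape, mean | precision, mean |
| Base measure $G_0$ | $V\sim\mathrm{Exp}(b)$ and $1/u\sim\mathrm{Gamma}(r,s_0)$, independent | $V\sim\mathrm{Gamma}(r,b)$ and $u\mid V\sim N(u_0,1/(m_0V))$ |
| Sufficient statistic $t(x)$ | $(x,\log x)$ | $(x,x^2)$ |
| Weight $\omega(x)$ | $1+x+\lvert\log x\rvert$ | $1+x^2$ |
| Tail index $\beta$ | $V/u$ | $V$ |

The dispersion parameter has prior $\alpha\sim\mathrm{Gamma}(a_1,a_2)$. Given $\alpha$, the mixing distribution is $G\sim DP(\alpha,G_0)$, and the input model is $F_G=\int H_\psi\,dG(\psi)$. By stick-breaking [11, Chapter 4],

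$$G=\sum_{j\ge1}w_j\delta_{\psi_j},\qquad w_j=e^{-\tau_{j-1}}-e^{-\tau_j}. \tag{1}$$

Here $\tau_0=0$, the points $\tau_1<\tau_2<\cdots$ form a Poisson process of rate $\alpha$, and the $\psi_j$ are i.i.d. from $G_0$, independently of the rest.

Let $\Pi$ be the joint law of the prior variables and a sample from $F_G$. Let $\widetilde F=F_{\widetilde G}$ be an exact posterior draw, as in the theorems of [21].

### 2.2 Performance Measures and the CrI

A *finite-horizon measure* is a functional

$$\mu(F)=\int y\,dF^{\otimes T},\qquad |y(x_1,\dots,x_T)|\le C\prod_{i\le T}\omega(x_i)^p,$$

for some $T$ and $p$. The measurable function $y$ is the expected simulation output given the $T$ input variates. We may take it symmetric. In the norm $\|\nu\|_p=\int\omega^p\,d|\nu|$, the derivative of $\mu$ at $F$ is $\nu\mapsto\nu\varphi_F$, where

$$\varphi_F(x)=T\int y(x,\cdot)\,dF^{\otimes(T-1)}.$$

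Let $\mathcal L$ be the span of $1$ and the two coordinates of $t$. We call $\mu$ *exceptional* if it equals a polynomial in $Ft$ on all absolutely continuous laws $F$ with $\|F\|_p<\infty$. A bounded exceptional measure is constant on these laws.

Fix $\alpha^*\in(0,1)$. The CrI runs between the posterior $\alpha^*/2$ and $1-\alpha^*/2$ quantiles of $\mu(\widetilde F)$. Its coverage is

$$\mathrm{CP}_m(F^c)=P_{F^c}\{\mu(F^c)\in\mathrm{CrI}\}.$$

The probability $P_F$ refers to data from $F$ followed, where relevant, by a posterior draw.

### 2.3 Failure of Coverage

Let $\mathcal S$ be the set of probability densities in the Schwartz space of $\mathbb R$ that vanish outside $\mathfrak X$. It is completely metrizable under the norms

$$|f|_l=\max_{j\le l}\sup_x(1+|x|)^l|f^{(j)}(x)|,\qquad l=0,1,\dots$$

A subset is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense.

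**Theorem 1.** *Take either kernel, with any hyperparameters. Let $\mu$ be a finite-horizon measure that is not exceptional.*

*(i) For every nonempty open $O\subset\mathcal S$, we have $\inf_{F\in O}\mathrm{CP}_m(F)\to0$ as $m\to\infty$.*

*(ii) For all $F^c$ in a residual subset of $\mathcal S$, the quantity $\sqrt m\,\{\mu(\widetilde F)-\mu(F^c)\}$ tends in probability to $-\infty$ along one subsequence and to $+\infty$ along another. In particular, at every level $\alpha^*$,*

$$\liminf_{m\to\infty}\mathrm{CP}_m(F^c)=0 .$$

*(iii) If $y$ is bounded, (i) and (ii) also hold for $F^c=F_{G^c}$, with $\mathcal S$ replaced by the space of all mixing distributions $G^c$ under the weak topology.*

The mechanism is an implicit model selection. When the data come from a $k$-component mixture with typical parameters, posterior draws lie within $o(m^{-1/2})$ of the $k$-component family. The posterior therefore ignores a perturbation of size $M/\sqrt m$ orthogonal to that family, however large the constant $M$ is. Finite mixtures are dense, so this happens arbitrarily close to every density.

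The use of Baire category goes back to Freedman [9]. Failure along subsequences is also familiar for adaptive credible balls [18]. Theorem 1 does not contradict the fact that coverage averaged over the prior is at least nominal.

More simulation does not help. Suppose the output is bounded, and each of $B$ posterior draws is evaluated by averaging at least $m$ replications. The simulation error is then $O_P(m^{-1/2})$. Along the first subsequence in (ii), the expected fraction of the $B$ averages that reach $\mu(F^c)$ tends to zero. By Markov's inequality, so does the coverage of the empirical CrI of [21].

### 2.4 Exact Coverage

**Theorem 2.** *Let $r>1$ for the Gamma kernel and $r>2/3$ for the Gaussian kernel. Let $g\in\mathcal L$, and let $F^c$ be any law on $\mathfrak X$ with finite moments of all positive orders. For the Gamma kernel, assume also that $F^cx^{-\delta}<\infty$ for some $\delta>0$, and for all $\delta>0$ if $g$ involves $\log x$. Then, for almost every data sequence, under the posterior,*

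$$\sqrt m\,(\widetilde Fg-\mathbb P_mg)\Rightarrow N\big(0,\operatorname{Var}_{F^c}g\big).$$

*Moreover, $\widetilde Ff\to F^cf$ in posterior probability for every continuous $f$ with $|f|\le C\omega^2$.*

The values used in [21] correspond to $r=2$ and $r=3/4$, so both are covered. The law $F^c$ may be discrete or singular, and every $F^c\in\mathcal S$ satisfies the moment conditions.

Suppose those conditions hold for all $g\in\mathcal L$. The Cramér–Wold device and the delta method then give

$$\mathrm{CP}_m(F^c)\to1-\alpha^*$$

for every smooth function of $Ft$ with nonzero asymptotic variance. Thus a finite-horizon measure either has exact coverage at every nondegenerate point of $\mathcal S$, or has limit inferior coverage zero at a generic point.

The reason for the exception is that multiplying a mixture by $e^{\xi g}$, with $g\in\mathcal L$, only moves and reweights its components. The posterior can follow the data in these directions without creating a new component.

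## 3 An $M/G/1$ Queue

Let the arrival rate $\lambda$ be known, and model the service law by the Gamma DPM. The steady-state mean wait is

$$\mu_\lambda(F)=\frac{\lambda\,Fx^2}{2(1-\lambda\,Fx)}$$

when $\lambda Fx<1$, and $+\infty$ otherwise.

**Corollary 3.**

*(i) Theorem 1 applies to the expected fraction of customers whose time in system exceeds a positive threshold, for any finite warm-up and run length from the empty state.*

*(ii) For fixed $\lambda$, the CrI for $\mu_\lambda$ has limit inferior coverage zero on a residual subset of $\{F\in\mathcal S:\lambda Fx<1\}$.*

*(iii) Let the conditions of Theorem 2 hold for $g(x)=x$, with positive variance. Let the load $\rho_m=\lambda_mF^cx$ satisfy $0<1-\rho_m=O(m^{-1/2})$. Then the coverage of the CrI for $\mu_{\lambda_m}$ tends to $1-\alpha^*$.*

Part (i) concerns the quantity simulated in [21]. It holds because this measure is bounded and nonconstant. Parts (ii) and (iii) are proved at the ends of Appendices B and C. In the regime of (iii), the uncertainty about the mean service time dominates, and the posterior gets that direction right.

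## 4 Conclusions

For the standard Gaussian and Gamma DPMs, the sufficient statistics of the kernel determine which finite-horizon credible intervals are reliable confidence intervals. For all other measures, neither smoothness of the input density nor a larger simulation budget secures coverage. A DPM interval that is shorter than the bootstrap interval should therefore not be assumed to be equally valid.

Theorem 1 uses the prior mass near $\alpha=0$. We make no claim for a fixed $\alpha$ or for the Beta kernel. The theorem is asymptotic and does not say at what sample size the undercoverage becomes severe.

## References

1. F. Ascolani. Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109, 2026.
2. F. Ascolani, A. Lijoi, G. Rebaudo and G. Zanella. Clustering consistency with Dirichlet process mixtures. *Biometrika* 110, 2023.
3. A. Barron, M. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 1999.
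4. R. Barton and L. Schruben. Resampling methods for input modeling. *Proc. Winter Simulation Conference*, 2001.
5. A. Canale and P. De Blasi. Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23, 2017.
6. I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2015.
7. M. Chae, P. De Blasi and S. Walker. Posterior asymptotics in Wasserstein metrics on the real line. *Electron. J. Stat.* 15, 2021.
8. M. Escobar and M. West. Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* 90, 1995.
9. D. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36, 1965.
10. S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.
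11. S. Ghosal and A. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press, 2017.
12. H. Lam and H. Qian. Optimization-based quantification of simulation input uncertainty via empirical likelihood. arXiv:1707.05917.
13. H. Leeb and B. Pötscher. Model selection and inference: facts and fiction. *Econometric Theory* 21, 2005.
14. B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 1983.
15. A. Lo. Weak convergence for Dirichlet processes. *Sankhyā A* 45, 1983.
16. V. Rivoirard and J. Rousseau. Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40, 2012.
17. P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939, 2026.
18. B. Szabó, A. van der Vaart and H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 2015.
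19. H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1963.
20. Y. Wu and S. Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2, 2008.
21. W. Xie, C. Li, Y. Wu and P. Zhang. A nonparametric Bayesian framework for uncertainty quantification in stochastic simulation. arXiv:1910.03766, 2019.
22. A. Yiu, E. Fong, C. Holmes and J. Rousseau. Semiparametric posterior corrections. *J. R. Stat. Soc. B* 87, 2025.

## A Appendix: Properties of the Kernels and the Prior

Put $\zeta(\psi)=(1+u+|\log u|)(1+1/V)$ for the Gamma kernel and $\zeta(\psi)=1+u^2+1/V$ for the Gaussian kernel.

**Lemma 4.**

*(a) We have $H_\psi e^{\omega/(C\zeta(\psi))}\le C$. For $0<\kappa<\min(1,r)$ and $p\ge1$, we have $G_0\zeta^\kappa<\infty$ and*

$$E\big[\|F_G\|_p^{\kappa/p}\mid\alpha\big]\le C(1+\alpha)^{1-\kappa/p}.$$

*(b) Let $q(x)=(x,\dots,x^D)$. Uniformly in unit vectors $e$ and reals $a$,*

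$$G_0\{|e\cdot H_\psi q-a|\le\delta\}\le C\delta^c.$$

*(c) There are functions $\pi_i:\mathfrak X\to[0,1]$, with bounded derivatives of all orders, that separate finite signed measures. For each $i$ and $\psi$, both $\pi_ih_\psi$ and $(1-\pi_i)h_\psi$ are positive multiples of mixtures of kernels.*

*(d) If mixtures of at most $k$ kernels converge weakly to a mixture of exactly $k$ distinct kernels, then they eventually have $k$ components, and their parameters converge after relabeling.*

*(e) Let $\beta_1<\dots<\beta_k<\beta_*$, and let $\ell_1,\dots,\ell_k\in\mathcal L$ be not all zero. Then, for every $p$, $|\sum_j\ell_jh_{\psi_j}|/(\omega^ph_{\psi_*})\to\infty$ as $x\to\infty$.*

*(f) Every $f\in\mathcal S$ is a $|\cdot|_l$-limit of finite mixtures whose components all have $V>l+1$. Conversely, if such a mixture times a function with bounded derivatives of all orders is a density, then that density is a $|\cdot|_l$-limit of elements of $\mathcal S$.*

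**Proof.** (a) The first bound is immediate for the Gaussian kernel. For the Gamma kernel write $X=uZ$ with $Z\sim\mathrm{Gamma}(V,V)$. Then

$$\omega(X)\le1+|\log u|+(1+u)Z+\log^+(1/Z).$$

Both $Ee^{\xi Z}=(1-\xi/V)^{-V}$ and $EZ^{-\xi}=V^\xi\Gamma(V-\xi)/\Gamma(V)$ are bounded for $0\le\xi\le\min(1,V)/2$. Cauchy–Schwarz gives the first bound, and hence $\|H_\psi\|_p\le C\zeta^p$.

The finiteness of $G_0\zeta^\kappa$ follows from the form of $G_0$. For the last bound, use subadditivity of $x^\epsilon$ with $\epsilon=\kappa/p$, together with

$$E\Big[\sum_jw_j^\epsilon\,\Big|\,\alpha\Big]=\frac{\Gamma(\epsilon)\Gamma(\alpha+1)}{\Gamma(\alpha+\epsilon)}.$$

(b) Given $V$, the function $e\cdot H_\psi q-a$ is a polynomial in $u$ of degree at most $D$. One of its coefficients has modulus at least $c(1+1/V)^{-D}$. For the Gamma kernel this holds because $H_\psi x^i=u^i\prod_{j<i}(1+j/V)$. For the Gaussian kernel, the moments form a unitriangular system in the powers of $u$, whose inverse has entries $O((1+1/V)^D)$.

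The conditional density of $u$ is at most $C(1+\sqrt V)$. By Remez's inequality, the part of the event with $|u|,V,1/V\le R$ has probability at most $CR^C\delta^{1/D}$. The rest has probability at most $CR^{-c}$. Take $R$ to be a small power of $1/\delta$.

(c) For the Gamma kernel take $\pi_i(x)=x^ie^{-x}/i!$, $i\ge0$. These functions sum to one and determine the Laplace transform, and $\pi_ih_\psi$ is a multiple of a Gamma density. For the Gaussian kernel take the standard normal distribution function shifted by each rational. Such a function and its complement are integrals of normal densities, and a product of two normal densities is a multiple of one. These functions determine the convolution of a measure with the normal density, and hence the measure.

(d) Pass to a subsequence along which the weights converge. Components with positive limiting weight are tight. Their weak limits are kernels or point masses, and point masses are excluded because the limit is continuous. Finite Gamma mixtures and finite normal mixtures are identifiable [19].

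(e) The first nonzero term dominates the later terms, and $h_{\psi_*}$, by an exponential factor.

(f) It suffices to treat $f$ with compact support in $\mathfrak X$. The mixture $\int h_{(V,u)}f(u)\,du$ is the multiplicative or additive convolution of $f$ with an approximate identity. It converges to $f$ in $|\cdot|_l$ as $V\to\infty$. For $V>l+1$ the map $\psi\mapsto h_\psi$ is continuous in this norm, so normalized Riemann sums converge too.

For the converse, only the Gamma case needs an argument. Cut the density off smoothly on $(0,\delta)$ and renormalize. The error is $O(\delta^{\min V-1-l})$. ∎

## B Appendix: Failure of Coverage

Let $\theta\in\mathbb R^d$, $d=3k-1$, list the weights and parameters of a $k$-component mixture $F_\theta$ with density $f_\theta$. Call $\theta$ *regular* if the weights are positive and the tail indices are distinct. Put

$$\mathcal T_\theta=\mathcal Lh_{\psi_1}+\dots+\mathcal Lh_{\psi_k}.$$

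For regular $\theta$, Lemma 4(e) shows that this space has dimension $3k$. The function $f_\theta$ and its $d$ partial derivatives in $\theta$ form a basis. Functions are identified when they agree almost everywhere.

**Lemma 5.** *Let $\theta_0$ be regular, with $k\ge2$. Let $\mu$ be continuously differentiable in $\|\cdot\|_p$ near $F_{\theta_0}$, with derivative $\nu\mapsto\nu\varphi_F$. Suppose that*

$$\varphi_{F_{\theta_0}}f_{\theta_0}\notin\mathcal T_{\theta_0}. \tag{2}$$

*For every sufficiently small closed ball $U$ about $\theta_0$, there are a constant $C$ and a continuous family $(s_\theta)_{\theta\in U}$ in the span of finitely many $\pi_i$ with the following property. For every $M>0$, the measures $F_{\theta,M}=(1+Ms_\theta/\sqrt m)F_\theta$ are probability laws for large $m$, and*

$$\limsup_{m\to\infty}\frac1{|U|}\int_UP_{F_{\theta,M}}\Big\{\mu(\widetilde F)\ge\mu(F_{\theta,M})-\frac M{2\sqrt m}\Big\}\,d\theta\le\frac C{M^2}.$$

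**Proof.** *Step 1: the perturbation.* By Lemma 4(c), there is a vector $v$ of $d$ functions in the span of the $\pi_i$ such that $\theta\mapsto F_\theta v$ has invertible derivative at $\theta_0$. That span is infinite-dimensional. So, after a small change in $v$, the functions $v_1f_{\theta_0},\dots,v_df_{\theta_0}$ and $\varphi_{F_{\theta_0}}f_{\theta_0}$ are linearly independent modulo $\mathcal T_{\theta_0}$.

Finitely many $\pi_i$ separate the space spanned by all these functions and $\mathcal T_{\theta_0}$. Hence, on a closed ball $U'$ about $\theta_0$, the equations

$$F_\theta s_\theta=0,\qquad\int s_\theta\,\partial_\theta f_\theta=0,\qquad F_\theta(s_\theta v)=0,\qquad F_\theta(s_\theta\varphi_{F_\theta})=1 \tag{3}$$

have a solution $s_\theta$, continuous in $\theta$, in the span of those $\pi_i$.

Elements of $\mathcal T_{\theta_0}$ have exponential tails, so they are determined by their moments. Fix $D>d$ such that $\theta\mapsto F_\theta q$ has injective derivative at $\theta_0$. Shrink $U'$ so that $\theta\mapsto F_\theta q$ and $\theta\mapsto F_\theta v$ are bi-Lipschitz on it, and no two of its points are relabelings of each other. Let $U$ be a smaller concentric closed ball.

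Let $Q_M$ be the law of $(\theta,\mathbf X_m,\widetilde G)$ when $\theta$ is uniform on $U$, the data come from $F_{\theta,M}$, and $\widetilde G$ is a posterior draw, including its representation (1). Then

$$\frac{dQ_M}{dQ_0}=\Lambda_\theta:=\prod_{i\le m}\Big(1+\frac{Ms_\theta(X_i)}{\sqrt m}\Big),\qquad E_{Q_0}\Lambda_\theta^2\le e^{CM^2}.$$

Events whose $Q_0$-probability tends to zero therefore also have $Q_M$-probability tending to zero.

*Step 2: comparison with the prior.* Put $L=\log m$ and $\varkappa=k-1+a_1$. For $G$ as in (1), let $\theta(G)$ have atoms $\psi_1,\dots,\psi_k$ and weights $w_1,\dots,w_{k-1},e^{-\tau_{k-1}}$.

On the event $\{\tau_{k-1}<2L<\tau_k\}$, the vector $(\tau_1,\dots,\tau_{k-1})$ has constant density

$$E[\alpha^{k-1}e^{-2\alpha L}]\ge cL^{-\varkappa}.$$

So on this event $\theta(G)$ has density at least $cL^{-\varkappa}$ on $U$. When $\theta(G)\in U$ we also have $F_G\ge(1-Cm^{-2})F_{\theta(G)}$ there.

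Thus the law of the data under $Q_0$ is at most $CL^\varkappa$ times its law under $\Pi$. The conditional law of the mixing distribution given the data is the same in both cases. Hence, for every $\Phi\ge0$,

$$E_{Q_0}\Phi(\mathbf X_m,\widetilde G)\le CL^\varkappa\,E_\Pi\Phi(\mathbf X_m,G). \tag{4}$$

This is a version of the principle that sets of small prior mass keep small posterior mass [3]. What matters here is that the loss is only a power of $\log m$.

Put $z=e^{\sqrt L/4}$. Call an event *negligible* if its $\Pi$-probability is $O(z^{-c})$. By (4), its $Q_0$-probability tends to zero.

By Lemma 4(a), the event $\|F_G\|_{p'}>z$ is negligible for each $p'$. The same holds for a single component and for the normalized mixture of the components after the $k$th. By Chebyshev's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality, it is negligible that $\mathbb P_m$ and $F_G$ differ by more than $z/\sqrt m$ in the means of $q$ and $v$ or in Kolmogorov distance $d_K$. Under $Q_0$ the same comparisons hold between $\mathbb P_m$ and $F_\theta$. So, with $Q_0$-probability tending to one,

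$$\max\big\{|\widetilde Fq-F_\theta q|,\ |\widetilde Fv-F_\theta v|,\ d_K(\widetilde F,F_\theta)\big\}\le2z/\sqrt m. \tag{5}$$

*Step 3: no weights of intermediate size.* Let $I=[\sqrt L,\ L/2-\sqrt L]$. We claim that the following event is negligible: some $\tau_j$ lies in $I$, and $F_Gq$ is within $2z/\sqrt m$ of $\{F_\vartheta q:\vartheta\in U\}$.

Let $\tau_j$ be the first point after $\sqrt L$, and suppose it lies in $I$. The event $\tau_{j+1}-\tau_j\le2z^{-2}$ is negligible. Outside it, $w=w_{j+1}$ satisfies

$$z^2/\sqrt m\le w\le z^{-4}.$$

Condition on all weights and on all atoms except $\psi_{j+1}$. Values of this atom with $|H_\psi q|>z$ are negligible. Let $\psi,\psi'$ be two of the remaining values for which the event occurs, with corresponding points $\vartheta,\vartheta'\in U$. The bi-Lipschitz property gives $|\vartheta-\vartheta'|\le Cwz$.

Fix $\psi'$ and $\vartheta'$. Since $D>d$, there is a unit vector $e$ orthogonal to the range of the derivative of $\vartheta\mapsto F_\vartheta q$ at $\vartheta'$. Taylor's formula gives

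$$|e\cdot(H_\psi q-H_{\psi'}q)|\le\frac{4z/\sqrt m+Cw^2z^2}{w}\le\frac Cz.$$

By Lemma 4(b), such $\psi$ have $G_0$-probability $O(z^{-c})$. This proves the claim.

*Step 4: collapse to $k$ components.* By Lemma 4(d) and compactness, the laws $F_\theta$, $\theta\in U$, stay a positive Kolmogorov distance from all $(k-1)$-component mixtures. So (5) forces $\tau_{k-1}\le C_0$ for the posterior draw, with a constant $C_0$.

Consider the event that $\tau_{k-1}\le C_0$, no point lies in $I$, and $\tau_k\le L/2+\sqrt L$. On this event $\tau_k$ lies in a set of length $3\sqrt L$ disjoint from $I$. Its prior probability is therefore at most

$$E\big[(\alpha C_0)^{k-1}\cdot3\alpha\sqrt L\cdot e^{-\alpha|I|}\big]\le CL^{-\varkappa-1/2}.$$

By (4), its $Q_0$-probability tends to zero.

Let $A$ be the event that $\tau_{k-1}\le C_0$, that $\tau_k>L/2+\sqrt L$, and that a relabeling $\widetilde\theta$ of $\theta(G)$ lies in $U'$. The previous paragraph, Step 3, (5) and Lemma 4(d) show that $Q_0(\widetilde G\in A)\to1$. Also,

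$$\Pi(A)\le E\big[(\alpha C_0)^{k-1}e^{-\alpha L/2}\big]\le CL^{-\varkappa}. \tag{6}$$

On $A$, the components after the $k$th have total weight at most $z^{-4}/\sqrt m$. Hence, with $Q_0$-probability tending to one,

$$\|\widetilde F-F_{\widetilde\theta}\|_p\le2z^{-3}/\sqrt m,\qquad|\widetilde\theta-\theta|\le Cz/\sqrt m. \tag{7}$$

*Step 5: the posterior does not follow the perturbation.* Write

$$\sqrt m\,\mathbb P_ms_{\widetilde\theta}=\sqrt m(\mathbb P_m-F_\theta)s_{\widetilde\theta}+\sqrt m(F_\theta-F_{\widetilde\theta})s_{\widetilde\theta}.$$

Under $Q_0$, the first term is $\sqrt m\,\mathbb P_ms_\theta+o_P(1)$, because the family $s_\theta$ is continuous and finite-dimensional. By the second equation in (3), the second term is $O(\sqrt m\,|\widetilde\theta-\theta|^2)=o_P(1)$. Expanding the logarithms to second order gives $\Lambda_{\widetilde\theta}/\Lambda_\theta\to1$ in $Q_0$-probability, and so in $Q_M$-probability.

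Let $E_a$ be the event that $A$ holds and $\sqrt m\,|\mathbb P_mv-F_{\widetilde\theta}v|>a$. The variable $\Lambda_{\widetilde\theta}1_{E_a}$ depends only on the data and the mixing distribution. So (4) gives

$$Q_M(E_a)\le2E_{Q_0}[\Lambda_{\widetilde\theta}1_{E_a}]+o(1)\le CL^\varkappa E_\Pi[\Lambda_{\widetilde\theta}1_{E_a}]+o(1).$$

Fix $G\in A$. Then $F_G$ and $F_{\widetilde\theta}$ differ by $o(m^{-1/2})$ in total variation, uniformly in $G$. By (3), the measure $\Lambda_{\widetilde\theta}F_G^{\otimes m}$ is $1+o(1)$ times the law of an i.i.d. sample under which $v$ has mean $F_{\widetilde\theta}v+o(m^{-1/2})$. Since $v$ is bounded, Chebyshev's inequality and (6) give

$$\limsup_mQ_M(E_a)\le C/a^2,$$

where $C$ does not depend on $M$.

By (3) we also have $F_{\theta,M}v=F_\theta v$. So the same bound holds for the event $\sqrt m\,|\mathbb P_mv-F_\theta v|>a$. The bi-Lipschitz property now yields

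$$\limsup_mQ_M\big(\sqrt m\,|\widetilde\theta-\theta|>a\big)\le C/a^2, \tag{8}$$

again with $C$ independent of $M$.

Finally, (7) and the last equation in (3) give, under $Q_M$,

$$\mu(\widetilde F)-\mu(F_\theta)\le C|\widetilde\theta-\theta|+o_P(m^{-1/2}),\qquad\mu(F_{\theta,M})-\mu(F_\theta)=\frac{M+o(1)}{\sqrt m}.$$

Apply (8) with $a$ a small multiple of $M$. ∎

**Lemma 6.** *Let $\mu$ be a nonexceptional finite-horizon measure, and fix $l$. Every finite mixture can be turned into a regular mixture satisfying (2) by moving its parameters arbitrarily little and adding components with $V>l+1$. The weights of the added components can be arbitrarily small, also in relation to their $|\cdot|_l$-norms.*

**Proof.** Let $\mathcal C$ be the convex set of finite mixtures with all $V>l+1$. Suppose that $\varphi_F\in\mathcal L$ for all $F\in\mathcal C$. The map $F\mapsto\varphi_F$ is polynomial, so this remains true on the affine hull of $\mathcal C$. There $\mu$ is constant along every segment on which $Ft$ is constant. Composing $\mu$ with an affine right inverse of $F\mapsto Ft$ shows that it is a polynomial in $Ft$. By Lemma 4(f) and continuity, $\mu$ is exceptional, a contradiction.

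So some $F_1\in\mathcal C$ has $\varphi_{F_1}\notin\mathcal L$. On the segment from the given mixture to $F_1$, we then have $\varphi_F\notin\mathcal L$ at all but finitely many points. Choose such an $F$ near the given mixture. By continuity, we can make its tail indices distinct while keeping $\varphi_F\notin\mathcal L$. Let $f$ be its density and $h_1,\dots,h_k$ its components.

Take a kernel $h_*$ with $V>l+1$ and with a larger tail index than all of these. Put $\mathcal T=\mathcal Lh_*+\sum_j\mathcal Lh_j$, and expand

$$\varphi_{F+wH_*}=\sum_{i=0}^{T-1}w^i\varphi_i,\qquad\varphi_0=\varphi_F,\qquad\varphi_T:=0.$$

Suppose that $\varphi_{F+wH_*}(f+wh_*)\in\mathcal T$ for infinitely many $w$. Comparing coefficients gives

$$\varphi_if+\varphi_{i-1}h_*\in\mathcal T,\qquad1\le i\le T.$$

If $\varphi_i\in\mathcal L$, then $\varphi_if\in\mathcal T$, and so $\varphi_{i-1}h_*\in\mathcal T$. Since $|\varphi_{i-1}|\le C\omega^p$, Lemma 4(e) forces $\varphi_{i-1}\in\mathcal L$. Descending from $i=T$ gives $\varphi_F\in\mathcal L$, a contradiction.

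By homogeneity, $(F+wH_*)/(1+w)$ therefore satisfies (2) for all but finitely many $w>0$. ∎

**Proof of Theorem 1.** For integers $j\ge1$, put

$$b_{m,j}(F)=P_F\{\mu(\widetilde F)\ge\mu(F)-j/\sqrt m\}.$$

This is upper semicontinuous in $\|\cdot\|_p$, because $\mu(F)$ and the law of the data are continuous in $F$. If the CrI contains $\mu(F)$, the posterior probability of $\{\mu(\widetilde F)\ge\mu(F)\}$ is at least $\alpha^*/2$. Hence

$$\mathrm{CP}_m(F)\le2b_{m,j}(F)/\alpha^*.$$

Let $O\subset\mathcal S$ be open and nonempty. It contains the intersection of $\mathcal S$ with an open $|\cdot|_l$-ball centered in $\mathcal S$, where we may take $l$ so large that $|\cdot|_l$ dominates $\|\cdot\|_p$. By Lemmas 4(f) and 6, this ball contains a regular mixture $f_{\theta_0}$ that satisfies (2) and has all $V>l+1$.

Apply Lemma 5 with $U$ small and $M\ge2j$ large. For every large $m$, some $F_{\theta,M}$ in the ball has $b_{m,j}<1/j$. By Lemma 4(f) and semicontinuity, so does some element of $O$. Since $j$ is arbitrary, this proves (i).

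It also shows that each open set $\bigcup_{m\ge j}\{F\in\mathcal S:b_{m,j}(F)<1/j\}$ is dense. On the intersection of these sets over $j$, we obtain divergence to $-\infty$ along a subsequence. Intersecting with the corresponding set for $-\mu$ proves (ii).

For (iii), note that the space of mixing distributions is Polish, that finitely supported ones are dense, and that $G\mapsto F_G$ is continuous into total variation. Write $s_\theta=\sum_ic_i\pi_i$ and $\epsilon=M/\sqrt m$. Then

$$1+\epsilon s_\theta=\Big(1-\epsilon\sum_ic_i^-\Big)+\epsilon\sum_ic_i^+\pi_i+\epsilon\sum_ic_i^-(1-\pi_i).$$

By Lemma 4(c), $F_{\theta,M}$ is a mixture whose mixing distribution is within $O(\epsilon)$ of that of $F_\theta$ in total variation. The same argument therefore applies, with $p=0$. ∎

**Proof of Corollary 3(ii).** On the stable set, $\mu_\lambda$ is smooth in $\|\cdot\|_2$, with $\varphi_F=c_1x+c_2x^2$ and $c_2>0$. Looking at the component with the smallest tail index as $x\to\infty$ shows that (2) holds at every stable regular mixture. The proof of Theorem 1 now applies without Lemma 6. ∎

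## C Appendix: Exact Coverage

Fix a data sequence with the following almost sure properties. First, $\mathbb P_m\Rightarrow F^c$, each $\mathbb P_m\omega^p$ is bounded, and $\max_{i\le m}\omega(X_i)=m^{o(1)}$. Second, for the Gamma kernel, $\min_{i\le m}X_i\ge m^{-C}$ for large $m$, and $\min_{i\le m}X_i=m^{-o(1)}$ if $g$ involves $\log x$. Probabilities below are posterior probabilities unless they are written with $\Pi$.

We use the standard description of the posterior [11, Chapters 4 and 5]. The observations form $K$ clusters $C_j$, with sizes $N_j$ and parameters $\psi_j$. Their joint law is proportional to

$$c_K\prod_{j\le K}\Big\{(N_j-1)!\prod_{i\in C_j}h_{\psi_j}(X_i)\,G_0(d\psi_j)\Big\},\qquad c_K=E_\Pi\frac{\alpha^K\Gamma(\alpha)}{\Gamma(\alpha+m)}. \tag{9}$$

Given these and $\alpha$,

$$\widetilde F=\frac{\gamma_0F_0+\sum_{j=1}^K\gamma_jH_{\psi_j}}{\gamma_0+\sum_{j=1}^K\gamma_j}. \tag{10}$$

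Here $\gamma_j\sim\mathrm{Gamma}(N_j,1)$, $\gamma_0\sim\mathrm{Gamma}(\alpha,1)$ and the prior draw $F_0$ are independent.

Given the clusters, $\alpha$ has density proportional to $\alpha^{a_1+K-2}e^{-a_2\alpha}/\prod_{i=1}^{m-1}(1+\alpha/i)$. In the likelihood ratio order, this lies between the Gamma laws with shape $a_1+K-1$ and rates $a_2+1+\log m$ and $a_2$. So, for large $m$,

$$1/m\le c_{K+1}/c_K=E[\alpha\mid K]\le CK. \tag{11}$$

For a cluster, let $\bar x$ and $\bar\omega$ be the averages of $x$ and $\omega$ over its observations. Let $\Delta$ be the average of $x/u-1-\log(x/u)$ for the Gamma kernel, and of $(x-u)^2/2$ for the Gaussian kernel. Call the cluster *large* if $N\ge m^{1/4}$.

**Lemma 7.** *Given the partition, each cluster satisfies $EV\le CN$ and $E\zeta\le C\bar\omega^2$. For the Gamma kernel, also $E[1/(uV)]\le C\bar\omega(1+1/\bar x)$. With probability tending to one, every large cluster satisfies*

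$$\zeta\le C\bar\omega^2,\qquad V\Delta\le2. \tag{12}$$

**Proof.** *Gaussian kernel.* Given the partition, $V\sim\mathrm{Gamma}(r+N/2,B)$ with $b\le B\le CN\bar\omega$. Given $V$, the variable $u$ is normal, with mean between $u_0$ and $\bar x$ and variance at most $1/(NV)$. Given $u$, the variable $V$ is Gamma with shape $r+(N+1)/2$ and rate at least $N\Delta$. The assertions follow from Gamma and normal moments and tail bounds.

*Gamma kernel.* Put $Q(V)=V^Ve^{-V}/\Gamma(V)$. Given $u$, the density of $V$ is proportional to $Q(V)^Ne^{-BV}$, where $B=b+N\Delta$. The classical digamma bounds give $1/(2V)<(\log Q)'(V)<1/V$. Hence, given $u$,

$$\mathrm{Gamma}(N/2+1,1)\le_{\rm st}BV\le_{\rm st}\mathrm{Gamma}(N+1,1). \tag{13}$$

Given $V$, we have $1/u\sim\mathrm{Gamma}(r+NV,\ s_0+NV\bar x)$. Uniformly in $V$, therefore,

$$E[u\mid V]\le C\bar\omega,\qquad E[1/u\mid V]\le C(1+1/\bar x),\qquad E[(\bar x/u)^p\mid V]\le C_p\bar\omega^p.$$

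Also $\Delta\le\bar x/u+\log^+u+\bar\omega$ and $|\log u|\le u+\bar x/u+\bar\omega$. By (13), $EV\le(N+1)/b$ and $E[1/V]\le2EB/N\le C\bar\omega$. These bounds give the stated moments.

By Markov's inequality and a union bound, all clusters have $B/N\le m^{1/10}$ with probability tending to one. By (13), all large clusters have $N/4\le BV\le2N$ with probability tending to one. Then $V\Delta\le2$ and $NV\ge m^{1/10}$.

The conditional law of $1/u$ now gives $\bar x/2\le u\le2\bar x+1$ for all large clusters, with probability tending to one. So $B/N\le C\bar\omega$ and $1/V\le C\bar\omega$, which proves (12). ∎

The next proof uses moment matching through Carathéodory's theorem, as in [10]. It keeps a subset of the existing atoms, so their prior cost appears on both sides of the comparison and cancels.

**Lemma 8.** *With probability tending to one, $K+\alpha+\sum_{j\le K}\zeta(\psi_j)\le m^{1/3+o(1)}$.*

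**Proof.** By (11) and Lemma 7, it suffices to bound $K$. In this proof we index the atoms as in (1), and let $z_i$ be the label of $X_i$. Put $J=\{j:w_j\ge m^{-3}\}$, and call an atom *sharp* if $V>m^{2/3}$. For a large constant $A$, let $\mathcal G$ be the event that:

- every $z_i$ lies in $J$;
- at most $m^{1/3}\log m$ occupied atoms are sharp;
- $h_{\psi_{z_i}}(X_i)\ge m^{-A}$ for every $i$.

*The event $\mathcal G$ has probability tending to one.* By (10), an occupied atom has weight below $m^{-3}$ with conditional probability at most $(m+\alpha)m^{-3}$. With (11), this gives the first condition. The second holds because the occupied atoms have $E\sum V_j\le Cm$.

For the third, the prior predictive density $h_0=\int h_\psi\,dG_0$ is at least $m^{-C}$ at every observation. To see this, restrict the integral to $V\in[m^{-2},2m^{-2}]$ and $u\in[1,2]$. Now condition on the clusters and parameters of the other observations. By (9) and (11), the event $h_{\psi_{z_i}}(X_i)<m^{-A}$ has conditional probability at most $(m^2+1)m^{-A}/h_0(X_i)$. A union bound finishes the claim.

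*Compression.* Regard $h_\psi(x)$ as a function of $x$ for the Gaussian kernel. For the Gamma kernel, regard

$$xh_\psi(x)=Q(V)\exp\{-V(x/u-1-\log(x/u))\}$$

as a function of $\log x$. If $\psi$ is not sharp, this function is analytic and bounded by $Cm^{1/3}$ on the strip of half-width $m^{-1/3}$ about the real axis. In the Gamma case this follows from $Q(V)\le\sqrt V$ and $1+a-e^a\cos a'\le-\log\cos a'$ for $|a'|<\pi/2$.

In these coordinates the data occupy a range of length $m^{o(1)}$. Use Taylor polynomials of degree $C\log m$ on intervals of length $m^{-1/3}$. All non-sharp kernels are then approximated on the data, to any prescribed negative power of $m$, by elements of one linear space of dimension $m^{1/3+o(1)}$. By Carathéodory's theorem, any finite positive combination of them is approximated equally well by a combination of $m^{1/3+o(1)}$ of the same kernels, with the same total weight.

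*Comparison.* Let $L^*(\psi_S)$ be the largest likelihood of a mixture of the atoms indexed by $S$. Fix the weights, the atoms and the set $S_0$ of occupied sharp atoms. Let $f$ be the sum of $w_jh_{\psi_j}$ over $S_0$ and the non-sharp $j\in J$.

The sum of $\prod_iw_{z_i}h_{\psi_{z_i}}(X_i)$ over the corresponding label vectors in $\mathcal G$ is at most $\prod_if(X_i)$. It is zero unless $f(X_i)\ge m^{-A-3}$ for all $i$. In that case, compression changes each $f(X_i)$ by a relative error of at most $1/m$. So the sum is at most $4L^*(\psi_S)$ for some $S\subset J$ with sharp part $S_0$ and $|S|\le k$, where $k=m^{1/3+o(1)}$ is deterministic.

There are at most $(m^3+1)^k$ such sets $S$, and under the prior the atoms are independent of the weights. Let $\mathcal I=\int L^*\,dG_0^{\otimes k}$, and let $\mathcal M$ be the marginal likelihood. Then

$$P(\mathcal G,\ |J|>n)\le4(m^3+1)^k\,\Pi(|J|>n)\,\mathcal I/\mathcal M.$$

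To bound $\mathcal M$ from below, let $(p_j)$ be the weights attaining $L^*(\psi_1,\dots,\psi_k)$. For $\alpha\in[1,2]$, the density of $(w_1,\dots,w_k)$ is at least $1-\sum_{j\le k}w_j$. On the box

$$w_j\in(1-1/m)p_j+[0,1/(2mk)],\qquad j\le k,$$

this density is at least $1/(2m)$, and the likelihood is at least $L^*/4$. Hence $\mathcal M\ge m^{-Ck}\mathcal I$.

Finally, $|J|\le1+\#\{j\ge1:\tau_j\le3\log m\}$. This count is a Gamma mixture of Poisson variables, so $\Pi(|J|>n)\le Ce^{-cn/\log m}$. Take $n=k\log^3m$, and note that $K\le|J|$ on $\mathcal G$. ∎

The next lemma uses a posterior counterpart of the gradient condition for mixture maximum likelihood [14]. Put $\nu=m^{-1}\sum_{j=1}^K\gamma_jH_{\psi_j}$ and $\zeta_j=\zeta(\psi_j)$.

**Lemma 9.** *We have $m^{-1}\sum_j\gamma_j\zeta_j^2=O_P(1)$. Also, $\nu f\to F^cf$ in probability for every continuous $f$ with $|f|\le C\omega^2$.*

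**Proof.** For each cluster put

$$R_j=\int\sup_{0\le\epsilon\le1}\prod_{i\in C_j}\Big(1-\epsilon+\epsilon\frac{h_{\psi'}(X_i)}{h_{\psi_j}(X_i)}\Big)\,G_0(d\psi').$$

Expand the product over subsets of $C_j$. For a subset of size $n$ with $0<n<N=N_j$,

$$\epsilon^n(1-\epsilon)^{N-n}\le\binom Nn^{-1}\le m\,\frac{(n-1)!\,(N-n-1)!}{(N-1)!}.$$

By (11), this term times the weight (9) is at most $m^2$ times the weight of the configuration in which the subset becomes a new cluster with parameter $\psi'$. Each configuration arises from at most $m^2$ such splits. The empty subsets contribute at most $m$ to $E\sum_jR_j$, and so do the full subsets. Thus $E\sum_jR_j\le3m^4$, and all $R_j\le m^5$ with probability tending to one.

Work on this event and on (12), and fix $a>0$. We claim that the empirical law $P_j$ of a cluster approaches $H_{\psi_j}$ weakly on $\mathfrak X$, uniformly over large clusters with $\bar\omega\le a$.

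Take any sequence of such clusters as $m\to\infty$. By tightness and (12), we may assume that $P_j\Rightarrow P$, $u_j\to u\in\mathfrak X$ and $V_j\to V\in(0,\infty]$. If $V=\infty$, then $\Delta\to0$, and both $P_j$ and $H_{\psi_j}$ tend to $\delta_u$.

Otherwise let $\psi=(V,u)$. Suppose that $P(h_{\psi'}/h_\psi)>1$ for some $\psi'$. Then $P\log(1-\epsilon+\epsilon h_{\psi'}/h_\psi)>0$ for a small $\epsilon>0$. The integrand is jointly continuous and bounded below. So the integral is at least a positive constant with $(P_j,\psi_j)$ in place of $(P,\psi)$, for large $m$ and uniformly on a neighborhood of $\psi'$. This gives $R_j\ge ce^{cN_j}$, which contradicts $R_j\le m^5$.

Hence $P(h_{\psi'}/h_\psi)\le1$ for all $\psi'$. By Lemma 4(c), $P\pi_i\le H_\psi\pi_i$ and $P(1-\pi_i)\le H_\psi(1-\pi_i)$ for all $i$. So $P=H_\psi$, which proves the claim.

Clusters with $\bar\omega>a$ hold at most a fraction $\mathbb P_m\omega/a$ of the observations. By Lemma 8, (12) and Jensen's inequality, with probability tending to one,

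$$\sum_{\text{small}}\frac{N_j}m\zeta_j^2\le m^{-3/4}\Big(\sum_j\zeta_j\Big)^2\le m^{-1/12+o(1)},\qquad\sum_{\text{large}}\frac{N_j}m\zeta_j^3\le C\,\mathbb P_m\omega^6.$$

Moreover $E\gamma_j=N_j$, and $m^{-1}\sum_j|\gamma_j-N_j|=O_P(\sqrt{K/m})$. So the small clusters contribute $o_P(1)$ to $\|\nu\|_2$. The rest of $\nu$ converges weakly to $F^c$ in probability and has $\|\cdot\|_3$-norm $O_P(1)$. Both assertions follow. ∎

**Proof of Theorem 2.** Choose $\kappa\in(2/3,\min(1,r))$. By Lemmas 4(a) and 8, for $p=1,2$,

$$\gamma_0\|F_0\|_p=O_P\big((1+\alpha)^{p/\kappa}\big)=o_P(m^{p/2}).$$

With (10) and Lemma 9, this proves the consistency statement. It also reduces the first statement to showing that

$$Z:=\sqrt m\,\nu(g-\mathbb P_mg)\Rightarrow N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}_{F^c}g.$$

We use the change-of-measure method of [6, 16]. Here the change of variables is exact.

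Let $\eta_j$ be the natural parameter of the $j$th kernel, and let $\varpi$ be the density of $G_0$ in that parameter. Given the partition, the pairs $(\eta_j,\gamma_j)$ have density proportional to

$$\Big(\prod_j\prod_{i\in C_j}\gamma_jh_{\psi_j}(X_i)\Big)\,e^{-\sum_j\gamma_j}\prod_j\varpi(\eta_j) \tag{14}$$

with respect to $\prod_jd\eta_j\,d\gamma_j/\gamma_j$.

For $\xi\in\mathbb R$, put $g_\xi=\xi(g-\mathbb P_mg)/\sqrt m$. Let $\Phi_\xi$ multiply each function $\gamma_jh_{\psi_j}$ by $e^{g_\xi}$. Since $g\in\mathcal L$, this translates $\eta_j$ by $O(m^{-1/2})$ and multiplies $\gamma_j$ by $H_{\psi_j}e^{g_\xi}$. The map preserves the reference measure and has inverse $\Phi_{-\xi}$. It is defined with probability tending to one, because $\max_j\zeta_j=o_P(\sqrt m)$.

The first factor in (14) is unchanged by $\Phi_\xi$, since $\sum_ig_\xi(X_i)=0$. So the ratio of (14) after and before the map is

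$$D_\xi=\exp\{-m\,\nu(e^{g_\xi}-1)\}\prod_j\frac{\varpi(\eta_j')}{\varpi(\eta_j)},$$

where $\eta_j'$ is the translated parameter. Set $D_\xi=0$ where the map is undefined.

Up to constant factors, in the coordinates $(V,\beta)$ for the Gamma kernel and $(V,Vu)$ for the Gaussian kernel,

$$\varpi=V^{-r}\beta^{r-1}e^{-bV-s_0\beta/V}\qquad\text{and}\qquad\varpi=V^{r-3/2}e^{-bV-m_0V(u-u_0)^2/2},$$

respectively. Along the translation, the derivative of $\log\varpi$ is therefore $O(\zeta_j)$. For the Gamma kernel there is an extra term $O(1/(u_jV_j))$ when $g$ involves $\log x$. By Lemmas 7 and 8, these terms sum to at most $m^{1/3+o(1)}$ with probability tending to one. So the product of prior ratios tends to one in probability.

By Lemma 4(a) and Taylor's formula,

$$m\,\nu(e^{g_\xi}-1)=\xi Z+\frac{\xi^2}2\,\nu(g-\mathbb P_mg)^2+O_P\Big(\frac{\max_j\zeta_j}{\sqrt m}\cdot\frac1m\sum_j\gamma_j\zeta_j^2\Big).$$

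Lemma 9 now gives

$$\log D_\xi=-\xi Z-\xi^2\sigma^2/2+o_P(1). \tag{15}$$

Changing variables by $\Phi_\xi$ gives, for every $a>0$,

$$ED_\xi=P(D_{-\xi}>0)\to1,\qquad E[D_\xi;\,D_\xi>a]=P(0<D_{-\xi}<1/a).$$

The first identity, Markov's inequality and (15) with $\xi=\pm1$ show that $Z$ is tight. The second then shows that $D_\xi$ is asymptotically uniformly integrable. Every weak limit $Z_\infty$ of $Z$ thus satisfies $Ee^{-\xi Z_\infty}=e^{\xi^2\sigma^2/2}$ for all $\xi$. So $Z_\infty\sim N(0,\sigma^2)$. ∎

**Proof of Corollary 3(iii).** The inequality $\mu_{\lambda_m}(\widetilde F)\le\mu_{\lambda_m}(F^c)$ is equivalent to

$$\sqrt m\,(\widetilde Fx-F^cx)+\frac{\sqrt m\,(1-\rho_m)}{\lambda_m}\Big(\frac{\widetilde Fx^2}{F^cx^2}-1\Big)\le0.$$

Both inequalities fail when $\widetilde F$ is unstable. By Theorem 2, the second term tends to zero in posterior probability.

Let $\sigma^2=\operatorname{Var}_{F^c}x$. Up to $o(1)$, the posterior probability of this event, and of its strict version, is the standard normal distribution function at $-\sqrt m\,(\mathbb P_mx-F^cx)/\sigma$. By the central limit theorem, this quantity is asymptotically uniform on $(0,1)$ under repeated sampling. The coverage therefore tends to $1-\alpha^*$. ∎
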